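# Distributed Model Predictive Control with Adaptive Terminal Shapes: A Sharp Threshold for Products of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the shapes of the local terminal ellipsoids in distributed model predictive control (DMPC) can be optimized together with their sizes and the terminal gains. We consider linear networks with decoupled inputs and neighborhoods of at most $\Delta$ subsystems, and measure a design by its contraction factor, disregarding constraints. Fixing all S-procedure multipliers at $1/\Delta$ gives a convex design. We show that it is within a factor $\sqrt\Delta$ of the best product of symmetric convex sets under any feedback. Our main result is that, for every fixed $\Delta\ge3$, approximating the best product of ellipsoids within any smaller constant factor is NP-hard. This holds for controllable networks whose local dimensions are bounded in terms of $\Delta$ and that factor. For chains with unrestricted local dimensions the threshold is $\sqrt3$, even if all inputs act on one subsystem. The convex design also gives a DMPC scheme that adapts the shapes online. Its terminal region contains a dimension-independent multiple of every admissible symmetric convex product set that contracts sufficiently fast.

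## 1. Introduction

Model predictive control commonly obtains stability and recursive feasibility from an invariant terminal set and a terminal cost [1]. In a network, the terminal constraint can be handled locally if this set is a Cartesian product of local sets. Each local set must then absorb the effect of its neighbors, so its geometry matters.

Conte et al. [2] use local ellipsoids whose levels evolve in time. Darivianakis, Eichler and Lygeros [3] require the product itself to be invariant. They use the S-procedure to make the sizes and terminal gains variables of the online problem. Later work also adapts the centers [4, 5]. In all these schemes the shapes are fixed beforehand, typically from a separable Lyapunov function. Nilsson and Ozay [6] optimize polytopic local sets through convex restrictions, without an a priori bound on the loss. To our knowledge, it is not known how well the shapes in [3] can be chosen efficiently.

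In this paper, we answer this question for the contraction factor. Let $G$ be the coupling graph, including self-loops, and let $\rho(G)\le\Delta$ be its spectral radius.

1. Multipliers that depend only on $G$ lose at most a factor arbitrarily close to $\sqrt{\rho(G)}$ against all symmetric convex product sets and all feedback laws (Corollary 1). On every strongly connected graph, $\sqrt{\rho(G)}$ is exactly the worst-case cost of using ellipsoids (Theorem 2).
2. For fixed $\Delta\ge3$, no constant factor below $\sqrt\Delta$ is achievable in polynomial time unless P = NP, even when the benchmark is restricted to ellipsoids (Theorem 3). For benchmark shapes with at most exponential condition number, the threshold is attained in polynomial time up to arbitrary accuracy (Proposition 2).
3. With fixed multipliers, the shapes can be adapted online. Given a design factor $\mu<1$, the terminal region contains $(1/\Delta-\lambda^2/\mu^2)^{1/2}X$ for every admissible $\lambda$-contractive product set $X$ with $0<\lambda<\mu/\sqrt\Delta$ (Theorem 1).

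The upper bound is closest to the square-root and entropy bounds for quadratic Lyapunov functions of autonomous switched systems [7, 8]. Our proof is a controlled analogue of the iteration in [8]. Optimizing a centralized ellipsoid online goes back to [9], and second-moment variables are standard in stochastic control [10]. General bilinear matrix inequalities are NP-hard [11], as is static output feedback [12]. Those results do not give an approximation threshold for the present problem, in which an optimal gain is explicit once the shapes are known. Our reduction borrows the long code [13] and the complementary-set test of [14].

Section 2 states the problem. Section 3 develops the convex design, and Section 4 proves the lower bounds. Section 5 gives examples and Section 6 concludes.

**Notation:** We write $[q]=\{1,\dots,q\}$ and $\|y\|_Y^2=y^\top Yy$. The pseudoinverse is denoted by $\dagger$ and vertical concatenation by $[x;u]$. For $Y_i\succeq0$, let $\mathcal E(Y_i)=\{x:xx^\top\preceq Y_i\}$, and for a tuple $Y$ let $\mathcal E(Y)=\prod_i\mathcal E(Y_i)$. Coupling graphs have a self-loop at every node and are identified with their adjacency matrices.

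## 2. Problem formulation

### 2.1 Coupled constrained linear systems

Subsystem $i\in[M]$ has state $x_i\in\mathbb R^{n_i}$, input $u_i\in\mathbb R^{m_i}$ and neighborhood $\mathcal N_i\ni i$. With $z_i=[x_{\mathcal N_i};u_i]$ and $\Phi_i=[A_{\mathcal N_i}\ B_i]$, its dynamics and constraints are

$$x_i^+=\sum_{j\in\mathcal N_i}A_{ij}x_j+B_iu_i=\Phi_iz_i,\qquad g^\top z_i\le1\quad\forall g\in\mathcal G_i, \tag{1}$$

where $\mathcal G_i$ is finite. Its stage cost is $z_i^\top Q_iz_i$ with $Q_i\succ0$. The global dynamics are $x^+=Ax+Bu$. The coupling graph has an edge $j\to i$, that is $G_{ij}=1$, when $j\in\mathcal N_i$. We assume $|\mathcal N_i|\le\Delta$.

### 2.2 Product terminal sets

**Definition 1.** A *product set* is $X=\prod_iX_i$, where each $X_i=-X_i$ is compact and convex with nonempty interior. It is *$\lambda$-contractive* if some bounded map $\kappa$ satisfies $Ax+B\kappa(x)\in\lambda X$ on $X$, and *invariant* if this holds with $\lambda=1$. It is also *admissible* if the same map satisfies $|g^\top[x_{\mathcal N_i};\kappa_i(x)]|\le1$ for all $x\in X$, all $i$ and all $g\in\mathcal G_i$.

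The map $\kappa$ may be nonlinear and centralized.

*Multipliers* are numbers $\theta_{ij}>0$, $j\in\mathcal N_i$, with $\sum_j\theta_{ij}\le1$ for each $i$. By the Cauchy–Schwarz inequality,

$$x_{\mathcal N_i}x_{\mathcal N_i}^\top\preceq\operatorname{diag}(Y_j/\theta_{ij})_{j\in\mathcal N_i}\qquad\forall x\in\mathcal E(Y). \tag{2}$$

Take $u_i=\sum_{j\in\mathcal N_i}K_{ij}x_j$ and put $F_{ij}=A_{ij}+B_iK_{ij}$. For $Y_i\succ0$, it follows that $\mathcal E(Y)$ is $\lambda$-contractive if

$$\sum_{j\in\mathcal N_i}\theta_{ij}^{-1}F_{ij}Y_jF_{ij}^\top\preceq\lambda^2Y_i\qquad\forall i. \tag{3}$$

For $\lambda=1$ and positive sizes and multipliers, this is the invariance condition of [3]. In the notation used there, $Y_i=\alpha_iZ_i^{-1}$ and $\theta_{ij}=\lambda_{ij}\alpha_i^{-1/2}$. We leave the shapes $Z_i$ free.

Let $\lambda_{\rm set}$ be the infimal contraction factor over all product sets, and $\lambda_{\rm ell}$ the infimum over products of nondegenerate ellipsoids. Let $\lambda(\theta)$ be the infimal $\lambda$ for which (3) has a solution $(Y,K)$ with all $Y_i\succ0$, and put $\lambda_{\rm S}=\inf_\theta\lambda(\theta)$. Then

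$$\lambda_{\rm set}\le\lambda_{\rm ell}\le\lambda_{\rm S}\le\lambda(\theta).$$

Multiplying $A$ by $\gamma>0$ multiplies each of these numbers by $\gamma$. They disregard the constraints, which any solution of (3) satisfies after sufficient shrinking.

## 3. Shape-adaptive distributed MPC

### 3.1 Invariant terminal sets

Fix $\mu>0$ and write $Y_{\mathcal N_i}=\operatorname{diag}(Y_j)_{j\in\mathcal N_i}$. For each $i$, consider the linear matrix inequalities (LMIs)

$$\Xi_i=\begin{bmatrix}\Delta Y_{\mathcal N_i}&S_i^\top\\S_i&\Gamma_i\end{bmatrix}\succeq0,\qquad \Phi_i\Xi_i\Phi_i^\top\preceq\mu^2Y_i, \tag{4}$$

$$g^\top\Xi_ig\le1\qquad\forall g\in\mathcal G_i, \tag{5}$$

in the variables $(Y_i,S_i,\Gamma_i)$.

**Proposition 1.** *If (4) holds, the gains $K_i=[K_{ij}]_{j\in\mathcal N_i}=S_i(\Delta Y_{\mathcal N_i})^\dagger$ satisfy (3) with $\theta_{ij}=1/\Delta$ and $\lambda=\mu$. Under these gains, every $x\in\mathcal E(Y)$ satisfies $z_iz_i^\top\preceq\Xi_i$ and $x^+\in\mathcal E(\mu^2Y)$. If (5) holds, the constraints are satisfied as well.*

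*Proof.* The generalized Schur complement gives $\Xi_i\succeq[I;K_i]\,\Delta Y_{\mathcal N_i}[I;K_i]^\top$. Congruence with $\Phi_i$ gives (3), and (2) gives $z_iz_i^\top\preceq\Xi_i$. The remaining claims follow from (4) and (5). ∎

### 3.2 Approximation guarantees

**Theorem 1.** *Let $X$ be a $\lambda$-contractive product set with $0<\sqrt\Delta\,\lambda<\mu$, and put*

$$\beta=\sqrt{1/\Delta-\lambda^2/\mu^2}.$$

*For every $\bar x\in X$, (4) has a solution with $\beta\bar x\in\mathcal E(Y)$. It also has a solution with all $Y_i\succ0$. If $X$ is admissible, both can be chosen to satisfy (5).*

*Proof.* Let $\zeta_i$ be a symmetric, finitely supported random vector in $X_i$, with second moment $\Sigma_i$. Put $p=\Delta\lambda^2/\mu^2\in(0,1)$. We construct finitely supported random vectors $\xi^k\in X$ with independent symmetric blocks, starting from the laws of the $\zeta_i$.

Given $\xi^k$, let $z_i^k=[\xi^k_{\mathcal N_i};\kappa_i(\xi^k)]$. Draw the blocks of $\xi^{k+1}$ independently of one another. With probability $p$, block $i$ is drawn from the law of $\pm\Phi_iz_i^k/\lambda$, with an independent fair sign. Otherwise it is drawn from the law of $\zeta_i$. By contractivity it lies in $X_i$, and so $\xi^{k+1}\in X$ because $X$ is a product.

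Set $Y_i^k=\Delta^{-1}\mathbb E[\xi_i^k\xi_i^{k\top}]$ and $\Xi_i^k=\mathbb E[z_i^kz_i^{k\top}]\succeq0$. The blocks are independent with mean zero, so the upper left block of $\Xi_i^k$ is $\Delta Y^k_{\mathcal N_i}$. By construction,

$$Y_i^{k+1}=\mu^{-2}\Phi_i\Xi_i^k\Phi_i^\top+\beta^2\Sigma_i.$$

The sequences are bounded. Their Cesàro averages therefore have a limit point, and it satisfies

$$Y_i=\mu^{-2}\Phi_i\Xi_i\Phi_i^\top+\beta^2\Sigma_i.$$

Thus (4) holds and $Y_i\succeq\beta^2\Sigma_i$. If $X$ is admissible, every $\Xi_i^k$ satisfies (5), and so does the limit.

For the first claim, take $\zeta_i=\pm\bar x_i$. For the second, take $\zeta_i$ uniform on a basis contained in $X_i$ and its negatives. ∎

The multipliers can be matched to the graph. Suppose that $v>0$ and $Gv\le rv$ entrywise. One choice is $(r,v)=(\Delta,\mathbf 1)$. Another is any $r>\rho(G)$ with $v=(rI-G)^{-1}\mathbf 1$. Then $\theta_{ij}=v_j/(rv_i)$ are multipliers, and the substitution $Y_i=v_i\bar Y_i$ turns (3) at factor $\mu$ into

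$$r\sum_jF_{ij}\bar Y_jF_{ij}^\top\preceq\mu^2\bar Y_i. \tag{6}$$

When $(r,v)$ is a Perron pair, these multipliers are Parry's maximum-entropy transition probabilities [15].

**Corollary 1.** *These multipliers satisfy $\lambda(\theta)\le\sqrt r\,\lambda_{\rm set}$. In particular, $\lambda_{\rm S}\le\sqrt{\rho(G)}\,\lambda_{\rm set}$.*

*Proof.* For every $\nu>\lambda_{\rm set}$, Theorem 1 and Proposition 1 with $\mu=\sqrt\Delta\,\nu$ give $\bar Y_i\succ0$ and gains such that $\sum_jF_{ij}\bar Y_jF_{ij}^\top\preceq\nu^2\bar Y_i$. Now use (6). ∎

The next lemma gives a necessary condition for contractivity under any feedback. We use it both for the running time and for the lower bounds.

**Lemma 1.** *If $\mathcal E(Y)$ is $\lambda$-contractive and all $Y_i\succ0$, there are $\chi_{ij}\ge0$ with $\sum_j\chi_{ij}\le\lambda^2$ such that*

$$\|A_{ij}^\top y\|_{Y_j}^2\le\chi_{ij}\|y\|_{Y_i}^2\qquad\forall y\in\ker B_i^\top.$$

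*Proof.* Change local coordinates so that every $Y_i=I$. Let $\Pi_i$ be the orthogonal projector onto $\ker B_i^\top$, and set $\chi_{ij}=\|\Pi_iA_{ij}\|^2$. The displayed inequality is then immediate. For fixed $i$, choose unit vectors $x_j$ attaining these operator norms. Since $\Pi_iB_i=0$, contractivity gives $\|\sum_j\pm\Pi_iA_{ij}x_j\|^2\le\lambda^2$ for all signs. Averaging over the signs gives $\sum_j\chi_{ij}\le\lambda^2$. ∎

**Proposition 2.** *Let $A$, $B$, $r>0$ and $\mu>0$ be rational, and let the integer $b\ge1$ be given in unary. Suppose that some $\mathcal E(Y)$ with $I\preceq Y_i\preceq2^bI$ is $\lambda$-contractive, where $r\lambda^2\le\mu^2-2^{-b}$. Then a solution of (6) with all $\bar Y_i\succ0$ can be computed in polynomial time.*

*Proof.* Consider the rational LMIs

$$\tfrac12I\preceq\bar Y_i\preceq2^{b+1}I,\qquad r\sum_j\|A_{ij}^\top y\|_{\bar Y_j}^2\le\mu^2\|y\|_{\bar Y_i}^2\quad\forall y\in\ker B_i^\top.$$

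By Lemma 1, $Y$ satisfies the last inequality with slack at least $2^{-b}\|y\|^2$. The feasible set therefore contains a ball of radius $2^{-b}/(2+\mu^2+r\|A\|^2)$. It is also explicitly bounded, so the ellipsoid method finds a rational feasible point in polynomial time [16]. Set

$$K_{ij}=-(B_i^\top\bar Y_i^{-1}B_i)^\dagger B_i^\top\bar Y_i^{-1}A_{ij}.$$

In coordinates where every $\bar Y_i=I$, this gives $F_{ij}=\Pi_iA_{ij}$. Applying the last LMI to $\Pi_iy$, for arbitrary $y$, proves (6). ∎

### 3.3 Stability and recursive feasibility

For $0<\mu<1$ and horizon $T\ge1$, the shape-adaptive problem at the current state $x_0$ is

$$\begin{aligned}\min\ &\sum_i\Big(\sum_{t=0}^{T-1}z_{i,t}^\top Q_iz_{i,t}+\frac{\operatorname{tr}(Q_i\Xi_i)}{1-\mu^2}\Big)\\ \text{s.t. }&(1)\text{ for }0\le t<T,\quad(4),\quad(5),\quad\begin{bmatrix}Y_i&x_{i,T}\\x_{i,T}^\top&1\end{bmatrix}\succeq0\quad\forall i.\end{aligned}\tag{SA}$$

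This problem is convex and couples only neighbors. By Theorem 1, its feasible terminal states include $\beta X$ for every admissible $X$ as in that theorem.

**Proposition 3.** *Problem (SA) is recursively feasible. If (4) has a solution with all $Y_i\succ0$, in particular if $\sqrt\Delta\,\lambda_{\rm set}<\mu$, then the origin of the closed loop is asymptotically stable and attracts every feasible state.*

*Proof.* The feasible set is closed and the cost is coercive on it, so the optimal value $J^*$ is attained. Shift an optimal sequence, append the input from Proposition 1, and replace $(Y,\Xi)$ by $\mu^2(Y,\Xi)$. This candidate is feasible at the next state. The added stage cost is at most $\sum_i\operatorname{tr}(Q_i\Xi_i)$, which is exactly the decrease of the terminal cost. Hence, for some $c>0$,

$$J^*(x^+)\le J^*(x)-c\|x\|^2,\qquad J^*(x)\ge c\|x\|^2.$$

Scale a solution of (4) with all $Y_i\succ0$ so that (5) holds. For $x\in\mathcal E(s^2Y)$ and $0<s\le1$, applying its gains from time zero gives $J^*(x)\le s^2\sum_i\operatorname{tr}(Q_i\Xi_i)/(1-\mu^2)$. Thus $J^*(x)=O(\|x\|^2)$ near the origin, and $J^*$ is a Lyapunov function. ∎

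## 4. Limits of shape design

### 4.1 Loop systems

For a closed walk $w=(w_0,\dots,w_L)$ in $G$, put $\theta^w=\prod_{k=0}^{L-1}\theta_{w_{k+1}w_k}$. A *bundle* is a nonempty set of distinct closed walks of length $L$ with a common starting node, called its *base*.

Take finitely many bundles, with the same $L$, that together visit every node. Give each walk of each bundle a sign $\sigma_w\in\{\pm1\}$ and its own scalar states $s_{w,0},\dots,s_{w,L-1}$. The state $s_{w,k}$ belongs to subsystem $w_k$. The associated *loop system* is

$$s_{w,k+1}^+=s_{w,k}\quad(0\le k\le L-2),\qquad s_{w,0}^+=\sigma_ws_{w,L-1}+u_w,$$

where $\sum_{w\in W}u_w=0$ in each bundle $W$. Eliminating one input leaves $|W|-1$ free inputs at the base.

The matrix $A$ is a signed permutation, so the unit cube is invariant with zero input. The inputs can redistribute a signal among the walks of a bundle. The next lemma shows that choosing the shapes essentially amounts to choosing one walk per bundle.

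**Lemma 2.** *Let $\omega$ be the largest bundle size and $\tau=\sup_\theta\min_W\max_{w\in W}\theta^w$. Then*

$$(\omega^2\tau)^{-1/(2L)}\le\lambda_{\rm ell}\le\lambda_{\rm S}\le\tau^{-1/(2L)}.$$

*If both signs occur in every bundle, $(A,B)$ is controllable.*

*Proof.* For the lower bound, let $\lambda>\lambda_{\rm ell}$. Lemma 1 gives shapes $Y$ and multipliers $\theta$ with $\chi_{ij}\le\lambda^2\theta_{ij}$. Let $\mathbf e_{w,k}$ denote the coordinate vectors. Fix $W$ and $w\in W$, and define

$$y_L=\sum_{w'\in W}\mathbf e_{w',0},\qquad y_k=\sum_{w'}\sigma_{w'}\mathbf e_{w',k}\quad(k<L),$$

where the second sum runs over the walks of $W$ that agree with $w$ at positions $k,\dots,L$.

The vector $y_k$ belongs to subsystem $w_k$, and $y_k=A_{w_{k+1}w_k}^\top y_{k+1}$. The vectors $y_1,\dots,y_L$ are annihilated by $B^\top$. Since the walks are distinct, $y_0=\sigma_w\mathbf e_{w,0}$. Applying Lemma 1 along $w$ yields

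$$\|\mathbf e_{w,0}\|_{Y_{w_0}}\le\lambda^L\sqrt{\theta^w}\,\|y_L\|_{Y_{w_0}}.$$

Summing over $w\in W$ and using the triangle inequality gives $1\le\omega\lambda^L\max_{w\in W}\sqrt{\theta^w}$. This holds for every bundle, so $1\le\omega^2\lambda^{2L}\tau$.

For the upper bound, let $\lambda^{2L}\tau>1$. Choose $\theta$ such that every bundle has a walk $w^*$ with $\lambda^{2L}\theta^{w^*}>1$. Use the feedback for which

$$s_{w^*,0}^+=\sum_{w\in W}\sigma_ws_{w,L-1},\qquad s_{w,0}^+=0\quad(w\ne w^*).$$

It reads only states in the neighborhood of the base. Every column of the closed-loop matrix has one nonzero entry, so both sides of (3) are diagonal when $Y$ is. Choose the diagonal entries with $Y_{w,k+1}=Y_{w,k}/(\lambda^2\theta_{w_{k+1}w_k})$ for $k\le L-2$. Then (3) reduces to

$$\sum_{w\in W}\frac{Y_{w,0}}{\lambda^{2L}\theta^w}\le Y_{w^*,0}\qquad\forall W. \tag{7}$$

This holds with $Y_{w^*,0}=1$ and the other $Y_{w,0}>0$ sufficiently small.

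Finally, suppose that $A^\top y=\nu y$ and $B^\top y=0$ over $\mathbb C$. Then $y_{w,k}=\nu^ky_{w,0}$ and $\nu^Ly_{w,0}=\sigma_wy_{w,0}$, while $y_{w,0}$ is constant on each bundle. If both signs occur, this forces $y=0$. The Hautus test gives controllability. ∎

### 4.2 The cost of ellipsoids

In a strongly connected graph $G$, let $\mathcal W_L$ be the set of closed walks of length $L$ at a fixed node. The matrix $\theta$ is substochastic, and $G$ is primitive because of its self-loops. Hence

$$\sum_{w\in\mathcal W_L}\theta^w\le1,\qquad|\mathcal W_L|^{1/L}\to\rho(G). \tag{8}$$

**Theorem 2.** *For every strongly connected $G$, the supremum of $\lambda_{\rm ell}/\lambda_{\rm set}$ over systems of arbitrary local dimensions with coupling graph $G$ and $\lambda_{\rm set}>0$ equals $\sqrt{\rho(G)}$.*

*Proof.* Corollary 1 gives the upper bound. For the lower bound, make each walk of $\mathcal W_L$ a singleton bundle with sign $+1$. For large $L$, every edge is used. There are no inputs and $A$ is a permutation, so $\lambda_{\rm set}=1$. By (8), $\tau\le1/|\mathcal W_L|$. Lemma 2 gives $\lambda_{\rm ell}\ge|\mathcal W_L|^{1/(2L)}$, which tends to $\sqrt{\rho(G)}$. ∎

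### 4.3 Hardness of choosing the shapes

Theorem 2 leaves open whether an efficient method can do better when good ellipsoids exist. To exclude this, we encode labels by cycles in such a way that no choice of multipliers favors many labels at once.

For a simple cycle $c$, possibly a self-loop, let $d(\theta,c)=-|c|^{-1}\log\theta^c\ge0$.

**Lemma 3.** *Let $H$ be a strongly connected coupling graph and $0<h<\log\rho(H)$. There is an integer $C$ with the following property. For every $q$, there are an integer $P$ and simple cycles $c_p(\ell)$ of $H$, for $p\in[P]$ and $\ell\in[q]$, such that for any multipliers $\theta^{(1)},\dots,\theta^{(P)}$ on $H$, fewer than $C$ labels $\ell$ satisfy*

$$\frac1P\sum_{p=1}^Pd\big(\theta^{(p)},c_p(\ell)\big)<h. \tag{9}$$

*Proof.* Apply (8) to $H$, and choose $L_0$ with $h_0=L_0^{-1}\log|\mathcal W_{L_0}|>h$. Decompose every walk of $\mathcal W_{L_0}$ into simple cycles, and enter each resulting cycle $c$ into a list $|c|$ times. The list $\Omega$ has $L_0|\mathcal W_{L_0}|$ positions. By (8) and the arithmetic–geometric mean inequality, all multipliers satisfy

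$$\sum_{c\in\Omega}d(\theta,c)=-\sum_{w\in\mathcal W_{L_0}}\log\theta^w\ge|\Omega|h_0.$$

Draw $C$ positions independently and uniformly, and let $f$ be the smallest of the $|\Omega|$ relative frequencies. By the law of large numbers, $\mathbb E[|\Omega|f]\to1$ as $C\to\infty$. Fix $C$ with $h_0\,\mathbb E[|\Omega|f]\ge h$.

Given $q$, let $p$ range over all $P=|\Omega|^q$ maps from $[q]$ to positions, and let $c_p(\ell)$ be the cycle at position $p(\ell)$. For uniform $p$, any $C$ distinct labels receive independent uniform positions. Since $d\ge0$, their average value of $d(\theta^{(p)},c_p(\ell))$ is at least $f|\Omega|h_0$ for each $p$. Its mean over $p$ is therefore at least $h$, so these labels cannot all satisfy (9). ∎

We use bounded-degree Label Cover. An instance is a bipartite graph $(V,E)$ with all degrees in $[D]$, and a map $\pi_e:[q]\to[q]$ for each edge $e=(a_1,a_2)$. A labeling $\phi:V\to[q]$ satisfies $e$ if $\pi_e(\phi(a_1))=\phi(a_2)$. The PCP theorem and parallel repetition give the following result [17–19].

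> For every $\delta>0$, there are $q$ and $D$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a fraction $\delta$ of them.

**Theorem 3.** *Fix $\varepsilon>0$ and consider either of the following classes of networks, with the indicated number $r$.*

*(a) Here $r=\Delta\ge3$ is a fixed integer. The networks satisfy $|\mathcal N_i|\le\Delta$ and $n_i,m_i\le n_0$, for a suitable constant $n_0(\Delta,\varepsilon)$.*

*(b) Here $r=\rho(H)$ for a fixed strongly connected coupling graph $H$ with at least two nodes. The coupling graph belongs to a prescribed sequence of strongly connected graphs $G_k$, where $G_k$ and $k$ node-disjoint copies of $H$ in it are computable in time polynomial in $k$. All inputs act on one subsystem.*

*In each class, it is NP-hard to distinguish*

$$\lambda_{\rm S}\le1+\varepsilon\qquad\text{from}\qquad\lambda_{\rm ell}\ge\sqrt r-\varepsilon.$$

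*This holds even if $A$ is a signed permutation, $B$ has entries in $\{0,\pm1\}$, the pair $(A,B)$ is controllable, and the first case is certified by a solution of (3) with diagonal shapes of polynomial bit size.*

*Proof.* We may assume that $\varepsilon<1/5$ is rational.

*Constants.* In case (a), take a connected undirected $(\Delta-1)$-regular graph on $m$ nodes. Delete an edge lying on a cycle, add self-loops, and call the result $H$. It has a *free node* with neighborhood size $\Delta-1$. The Rayleigh quotient at $\mathbf 1$ gives $\rho(H)\ge\Delta-2/m$. Fix $m$ so large that $\sqrt{\rho(H)}>\sqrt r-\varepsilon$.

In both cases, choose $0<h<\log\rho(H)$ with $\exp(h/2)>\sqrt r-\varepsilon$. Take $C$ from Lemma 3, then $q$ and $D$ for $\delta=C^{-2}$, and then $P$ and the cycles from Lemma 3. None of these depends on the Label Cover instance.

*The graph.* We need disjoint copies $H_{a,p}$ of $H$, for $a\in V$ and $p\in[P]$. For each $e\in E$, we also need a strongly connected subgraph $G_e$ containing all copies that belong to the endpoints of $e$.

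In case (b), take $G=G_{P|V|}$ and $G_e=G$.

In case (a), create for each $a$ its $P$ copies and $D$ additional nodes, called ports, with self-loops. Join these ports and one free node of each copy into a directed ring. For each $e=(a_1,a_2)$, connect an unused port of $a_1$ and an unused port of $a_2$ in both directions. Let $G_e$ consist of the two rings, their copies and this link. Ports have neighborhood size at most three, so $|\mathcal N_i|\le\Delta$ throughout.

Let $M_0$ be the number of nodes of $G_e$. It is constant in case (a) and polynomial in case (b). In both cases it bounds all neighborhood sizes. Choose a base in each $G_e$, using the same base for all $e$ in case (b).

*The walks.* Fix a closed tour from the base that leaves it in the first step and traverses every edge of $G_e$, with length at most $2M_0^3$. Let $N$ be a positive multiple of $|H|!$, where $|H|$ is the number of nodes of $H$. Put

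$$R=4q+2M_0^3+(P+1)M_0,\qquad L=PN+R.$$

For $e=(a_1,a_2)$, number the triples $(a,\ell,\sigma)\in\{a_1,a_2\}\times[q]\times\{\pm1\}$ from $1$ to $4q$. The $k$-th triple defines the following closed walk in $G_e$, with sign $\sigma$.

1. Wait $k$ steps at the base, then follow the tour.
2. For $p=1,\dots,P$, take a shortest path to the cycle $c_p(\ell)$ in $H_{a,p}$, and run around it for $N$ steps.
3. Return to the base by a shortest path, and wait until the length is $L$.

At most $R$ steps are needed outside the runs, so the walk is well defined. The $4q$ walks are distinct because they first leave the base at different times.

*The bundles.* For each $e$ and each $I\subseteq[q]$, let $W_{e,I}$ consist of the walks

$$(a_1,\ell,\pm1)\text{ with }\pi_e(\ell)\in I,\qquad(a_2,\ell,\pm1)\text{ with }\ell\notin I.$$

Every bundle is nonempty, contains both signs, and has at most $4q$ walks. The resulting loop system uses every edge of $G$ and is controllable by Lemma 2.

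Put $\eta=\varepsilon/(1+\varepsilon)$, and take the smallest allowed $N$ for which

$$(1+\varepsilon)^L(\eta/M_0)^R\ge2,\qquad(4q)^{-1/L}\exp\!\Big(\frac h2\big(1-\tfrac RL\big)\Big)\ge\sqrt r-\varepsilon. \tag{10}$$

Then $L=O(R\log M_0)$. There are at most $|E|\,2^q\,4qL$ states, so the reduction takes polynomial time. In case (a), $L$ is constant and each node lies in at most $D$ of the graphs $G_e$. Hence $n_i,m_i\le D\,2^q\,4qL=:n_0$.

*Completeness.* Suppose that $\phi$ satisfies every edge. In each $H_{a,p}$, mark the edges of $c_p(\phi(a))$. Every node has at most one marked incoming edge. Assigning $1-\eta$ to marked edges and $\eta/M_0$ to all other edges therefore defines multipliers.

The common value $\pi_e(\phi(a_1))=\phi(a_2)$ lies either in $I$ or in its complement. So each $W_{e,I}$ contains a walk $w^*$ of the form $(a,\phi(a),\sigma)$. All its runs use marked edges, and (10) gives

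$$(1+\varepsilon)^{2L}\theta^{w^*}\ge(1+\varepsilon)^{2L}(1-\eta)^L(\eta/M_0)^R\ge2.$$

Thus (7) holds with $\lambda=1+\varepsilon$, with $Y_{w^*,0}=1$, and with $Y_{w,0}=\lambda^{2L}\theta^w/(8q)$ for $w\ne w^*$. This is a diagonal certificate of polynomial bit size.

*Soundness.* Suppose that every labeling satisfies at most a fraction $C^{-2}$ of the edges. Fix any multipliers $\theta$. For $a\in V$, let $\Lambda_a$ be the set of labels satisfying (9) for the restrictions of $\theta$ to $H_{a,1},\dots,H_{a,P}$. By Lemma 3, $|\Lambda_a|<C$.

Some edge $e=(a_1,a_2)$ must have $\pi_e(\Lambda_{a_1})\cap\Lambda_{a_2}=\emptyset$. Otherwise, choosing labels independently and uniformly from these sets would satisfy each edge with probability greater than $C^{-2}$.

For this edge, take $I=\Lambda_{a_2}$. Every walk $w=(a,\ell,\sigma)$ in $W_{e,I}$ then has $\ell\notin\Lambda_a$. Its runs consist of complete cycles and all multipliers are at most one, so $\theta^w\le\exp(-PNh)$.

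Since $\theta$ was arbitrary, $\tau\le\exp(-(L-R)h)$. Lemma 2 and (10) now give $\lambda_{\rm ell}\ge\sqrt r-\varepsilon$. ∎

Because $\lambda_{\rm ell}\le\lambda_{\rm S}$, both numbers are NP-hard to approximate within any constant factor below $\sqrt r$. For the existence of terminal sets, this gives the following threshold.

**Corollary 2.** *Fix $\Delta\ge3$ and $\lambda_0\in(0,1)$. Given a rational network with $|\mathcal N_i|\le\Delta$ and an integer $b$ in unary, consider distinguishing the following cases.*

- *Some $\mathcal E(Y)$ with $I\preceq Y_i\preceq2^bI$ is $\lambda_0$-contractive.*
- *No product of nondegenerate ellipsoids, with any centers, is invariant under any feedback.*

*This is possible in polynomial time if $\lambda_0<1/\sqrt\Delta$, and is NP-hard if $\lambda_0>1/\sqrt\Delta$.*

*Proof.* For the first claim, increase $b$ until $2^{-b}\le1-\Delta\lambda_0^2$. Run the algorithm of Proposition 2 with $r=\Delta$ and $\mu=1$ for its time bound, and check (6).

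For the second, choose $\varepsilon$ and a rational $\gamma>0$ with $\gamma(1+\varepsilon)\le\lambda_0$ and $\gamma(\sqrt\Delta-\varepsilon)>1$. Replace $A$ by $\gamma A$ in Theorem 3(a). After a common scaling, the diagonal certificate satisfies the required bounds with polynomial $b$. In the other case, $\lambda_{\rm ell}>1$. Centers do not help: if $\bar x+\mathcal E(Y)$ is invariant under $\kappa$, then $\mathcal E(Y)$ is invariant under $x\mapsto\frac12(\kappa(\bar x+x)-\kappa(\bar x-x))$. ∎

In these scaled instances, the cube is contractive and $\sum_i\|x_i\|^2$ is an open-loop Lyapunov function. The obstruction is therefore specific to invariant products of ellipsoids. It does not apply to polytopes or to the time-varying sets of [2].

## 5. Examples

### 5.1 Illustrative example

Consider two subsystems without inputs. Their states $[p_i;q_i]\in\mathbb R^k\times\mathbb R^k$ are constrained to the unit cube, and

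$$p_i^+=\gamma p_i,\qquad q_i^+=\gamma q_{3-i},\qquad\gamma>0.$$

Here $\Delta=2$ and $\lambda_{\rm set}=\gamma$. In Lemma 1 we must have $\chi_{11},\chi_{22}\ge\gamma^2$ and $\chi_{12}\chi_{21}\ge\gamma^4$, so one row sums to at least $2\gamma^2$. Together with Corollary 1, this gives $\lambda_{\rm ell}=\sqrt2\,\gamma$. For $1/\sqrt2<\gamma<1$, the cube contracts, but no product of nondegenerate ellipsoids is invariant.

Now take $\gamma=0.3$ and $\mu=0.6$. By Theorem 1, the terminal region of (SA) contains the cube scaled by $1/2$, for every $k$.

With fixed shapes centered at the origin, the local ellipsoids are nested. The largest one inside the cube has $(Y_i)_{ll}\le1$ for all $l$, and hence $\operatorname{tr}Y_i^{-1}\ge2k$. If it contains the cube scaled by $s$, averaging over the vertices gives $s^2\operatorname{tr}Y_i^{-1}\le1$. Adapting only the sizes therefore achieves at most $s=1/\sqrt{2k}$.

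We do not claim that (SA) dominates the scheme of [3] in general, since that scheme keeps the multipliers free.

### 5.2 Chains, grids and trees

Consider the following classes of bidirectional networks, with unrestricted local dimensions. In each class, one can efficiently construct members containing many disjoint copies of any fixed member. The suprema below are the standard adjacency spectral radii, increased by one for the self-loops.

| Coupling graphs | $\sup\rho(G)$ | Approximation threshold |
|---|---|---|
| Chains | $3$ | $\sqrt3$ |
| Square grids | $5$ | $\sqrt5$ |
| Trees of degree at most $d$, $d\ge3$ | $1+2\sqrt{d-1}$ | $(1+2\sqrt{d-1})^{1/2}$ |

By Theorem 3(b), every constant factor below the threshold is NP-hard to achieve, even when all inputs act on one subsystem. Corollary 1 achieves every factor above it, in polynomial time under the assumptions of Proposition 2.

## 6. Conclusion

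We have determined how well the shapes of an invariant product of ellipsoids can be designed efficiently. Equal multipliers lose at most a factor $\sqrt\Delta$ in contraction, and they allow the shapes to be adapted online. For $\Delta\ge3$, no polynomial-time choice of shapes, gains and multipliers has a better constant worst-case guarantee unless P = NP.

Two questions remain for future work. Our hardness result covers bounded local dimensions or a prescribed topology, but not both at once, so chains of small subsystems may be easier. We also do not know whether the size factor $\beta$ in Theorem 1 is optimal.
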